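# Fisher Efficient Inference with Unnormalized Discrete Models of Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of exponential models on a discrete space when the normalization constant is unavailable and the number $m$ of parameters grows with the sample size $n$. Empirically localized estimators are known to be Fisher efficient for a fixed model, but, like the maximum likelihood estimator, they can lose this property unless $n\gg m^2$. We construct a localized estimator from a penalty that removes bias to an arbitrary order. It is asymptotically normal and Fisher efficient, uniformly over linear contrasts, when the typical maximal leverage is $o(1/\log m)$ and rarely observed patterns carry a vanishing share of the information. Nothing else is assumed about the sufficient statistic. For balanced leverages, the first condition reads $n\gg m\log m$. This order is optimal: for a Boltzmann machine with $n=c\,m\log m$ and a small constant $c$, no estimator attains the parametric rate, even with access to the normalization constant.

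**Keywords:** unnormalized model, empirical localization, Fisher efficiency, growing dimension, bias reduction

## 1. Introduction

Probabilistic models on a discrete space, such as Boltzmann machines and log-linear models, are usually specified up to a normalization constant. This constant is a sum over the whole space, which makes the maximum likelihood estimator (MLE) expensive. Takenouchi and Kanamori (2017) avoided the sum by empirical localization, in which the model is evaluated at observed patterns only. Their main result, Theorem 7, states that the minimizer of a localized pseudo-spherical (PS) divergence has the same limiting distribution as the MLE. Uehara et al. (2020) extended this conclusion to density-ratio matching, and Takenouchi (2026) to deformed Bregman divergences. These results keep the model fixed as $n$ grows.

When the dimension $m$ also grows, bias becomes the main obstacle. Haberman (1977) and Portnoy (1988) studied the MLE in this regime, and Portnoy showed that $n\gg m^2$ may be needed for the normal approximation of a single coordinate. Lin et al. (2024) showed that the jackknife lowers the requirement to roughly $m^{3/2}$ for a class of Z-estimators. The iterated bootstrap (Koltchinskii, 2022) and higher-order expansions (Zhou et al., 2021; Koltchinskii and Li, 2023) reach $m\le n^{1-\varepsilon}$ for sufficiently smooth functionals. Chang and Kuchibhotla (2026) reach $m\log^2 n=o(n)$ for analytic ones. These higher-order methods assume dimension-free bounds on derivatives of the functional. For an exponential model, the functional is the inverse of the mean map. It need not satisfy such bounds, and its evaluation involves the normalization constant.

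In this paper, we extend the efficiency theorem of Takenouchi and Kanamori to exponential models of growing dimension, with the optimal dependence on $m$. The proposed estimator evaluates the model at observed patterns only. The condition on the dimension is
$$\kappa_n\log(m+1)\to0,$$
where $\kappa_n$ is the typical maximal leverage in a sample of size $n$. No sparsity, moment equivalence or derivative bound is imposed. When $\kappa_n\asymp m/n$, the condition is $n\gg m\log m$, and we prove a matching lower bound. The normal approximation is non-asymptotic, and we also obtain an expansion for the estimated normalization constant.

The construction follows Firth (1993) in correcting the estimating equation rather than its solution. The first term of our penalty is of the trace form proposed by Kosmidis and Lunardon (2024). The higher terms are sums over graphs without bridges, which is why the leverage alone controls them. That a Legendre transform removes bridges is familiar from the effective action in field theory (Jona-Lasinio, 1964). Our bound for the graph sums adapts the method of Mingo and Speicher (2012).

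Section 2 fixes the notation. Section 3 defines the penalized divergence and gives its deterministic properties. Section 4 contains the main theorem, and Section 5 shows that its dimension condition is optimal. Proofs are collected in the appendices.

## 2. Settings

Let $\mathcal X$ be finite or countable. We consider the unnormalized exponential model
$$q_\theta(x)=q_0(x)\exp(\theta^T\phi(x)),\qquad \theta\in\mathbb R^m,$$
with $q_0>0$, and write $Z_\theta=\sum_xq_\theta(x)$ and $\bar q_\theta=q_\theta/Z_\theta$. The observations $X_1,\dots,X_n$, $n\ge2$, are i.i.d. from $p=\bar q_{\theta_0}$. Let $\mu=\mathbb E\phi(X)$, and assume that the Fisher information $I=\operatorname{Cov}\phi(X)$ is finite and nonsingular.

**Example 1** *For the Poisson model, $\phi(x)=x$ and $q_0(x)=1/x!$.*

**Example 2** *For the $k$-th order Boltzmann machine on $\{\pm1\}^d$, $q_0=1$ and $\phi$ lists the square-free monomials of degrees $1,\dots,k$. If $k=d$, then $m=2^d-1$ and the model contains every positive distribution.*

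We add a free scale parameter by setting
$$f_x=\begin{pmatrix}1\\ \phi(x)\end{pmatrix},\qquad w_x(\xi)=q_0(x)e^{f_x^T\xi},\qquad \xi_0=\begin{pmatrix}-\log Z_{\theta_0}\\ \theta_0\end{pmatrix},\qquad \iota=\begin{pmatrix}1\\0\end{pmatrix}.$$
Thus $w_x(\xi_0)=p(x)$ and $f_x^T\iota=1$. For $\mathcal A\subset\mathcal X$, put $\Sigma_{\mathcal A}=\sum_{x\in\mathcal A}p(x)f_xf_x^T$, and let $\Sigma=\Sigma_{\mathcal X}$. The function
$$h(x)=f_x^T\Sigma^{-1}f_x=1+(\phi(x)-\mu)^TI^{-1}(\phi(x)-\mu)$$
has mean $m+1$, and $h(x)/n$ is the leverage of $x$. The main theorem involves two quantities:
$$\kappa_n=\min\{\kappa:\Pr(h(X)>n\kappa)\le1/n\},\qquad
\rho_n(\lambda)=\big\|\Sigma^{-1/2}\,\Sigma_{\{x:\,np(x)<\lambda\}}\,\Sigma^{-1/2}\big\|.$$
The second measures the share of information carried by patterns whose expected count is below $\lambda$.

**Remark 1** *Since $p(x)f_xf_x^T\preceq\Sigma$, we always have $h(x)\le1/p(x)$. In Example 2, the monomials are orthonormal under the uniform distribution, so $p\ge2^{-d}/b$ implies $h\le b(m+1)$.*

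We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|v|_H^2=v^THv$, and $1_x$ for the unit vector indexed by $x$. The letters $c$ and $C$ denote small and large positive universal constants, whose values may change between occurrences.

## 3. Penalized Localized Divergences for Statistical Inference

Let $\mathcal Z\subset\mathcal X$ be a finite set on which the vectors $f_x$ span $\mathbb R^{m+1}$, and let $y=(y_x)_{x\in\mathcal Z}$ be a vector of counts. Sums over patterns in this section run over $\mathcal Z$. Define
$$H(w)=\sum_xw_xf_xf_x^T,\qquad \mathrm{KL}(v,w)=\sum_x\{v_x\log(v_x/w_x)-v_x+w_x\}.$$
The localized divergence $\mathrm{KL}(y,w(\xi))$ is the Kullback–Leibler case of the risk functions of Uehara et al. (2020). We add a penalty to it.

For functions of $w$, let $\nabla=\sum_xw_xf_x\,\partial/\partial w_x$. This is the gradient in $\xi$ when $w=w(\xi)$. We define a formal power series $U=\sum_{k\ge0}s^kU_k(w,y)$ with $U_0=\sum_xw_x$. Put
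$$J=\nabla^2U,\qquad D_x=(J^{-1}f_x)^T\nabla,\qquad D_x\xi=J^{-1}f_x,$$
and require
$$s\,\frac{\partial U}{\partial s}=\sum_{j\ge1}(-1)^{j-1}\frac{j}{j+1}\sum_xy_x\,f_x^T(sD_x)^j\xi. \tag{1}$$
The coefficient of $s^k$ on the right involves only $U_0,\dots,U_{k-1}$, so (1) determines every $U_k$. For instance,
$$U_1=\tfrac12\operatorname{tr}\{H(w)^{-1}H(y)\}.$$

For an integer $L\ge1$, the penalized localized divergence is
$$\mathcal R_L(\xi)=\mathrm{KL}(y,w(\xi))+A(w(\xi),y),\qquad A=\sum_{k=1}^LU_k.$$
Its stationary points are the solutions of
$$\nabla(U_0+A)(w(\xi),y)=\sum_xy_xf_x. \tag{2}$$
We call $\xi$ *admissible* if $w(\xi)$ belongs to the convex set
$$\mathcal W=\{w>0:\ H(y)\preceq4H(w)\}.$$

**Example 3** *If $|\mathcal Z|=m+1$, then $U_1=\sum_xy_x/(2w_x)$ and $U_2=\sum_x\{y_x/(3w_x^2)-y_x^2/(8w_x^3)\}$. For $L\ge2$ and large counts, (2) gives $w_x=y_x+1/2+1/(24y_x)+\cdots$. This refines the usual practice of adding one half to each count.*

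**Remark 2** *The function $\mathcal R_L$ uses $q_0$ and $\phi$ on $\mathcal Z$ only. Its value and gradient are obtained by contracting tensors $\sum_xw_xf_x^{\otimes j}$ and $\sum_xy_xf_x^{\otimes j}$ along the graphs of Lemma 11. This takes $|\mathcal Z|(m+L)^{O(L)}$ arithmetic operations.*

Equation (2) can be solved through a sequence of convex problems. Starting from $b=0\in\mathbb R^{\mathcal Z}$, iterate
$$\xi^+=\operatorname*{argmin}_\xi\sum_x\{(1+b_x)w_x(\xi)-y_xf_x^T\xi\},\quad
v=\operatorname*{argmin}_{v\in\mathcal W}\mathrm{KL}(v,w(\xi^+)),\quad
b_x^+=\frac{\partial A}{\partial w_x}(v,y). \tag{3}$$

**Theorem 3** *Suppose that $H(y)$ is nonsingular and $L\max_{x\in\mathcal Z}f_x^TH(y)^{-1}f_x\le c$. Then $\mathcal R_L$ has a positive definite Hessian at every admissible point, and (2) has at most one admissible solution. If there is one, the iterates $\xi^+$ of (3) converge to it geometrically.*

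Appendix B gives the proof. The next proposition explains the choice (1): the jackknife estimate of the bias of the solution is exponentially small in $L$.

**Proposition 4** *Let $\xi$ solve (2), and put $H=H(w(\xi))$. Suppose that $H(y)\preceq2H$, $\max_{x\in\mathcal Z}f_x^TH^{-1}f_x\le\kappa$ and $L\kappa\le c$. For each $x$ with $y_x\ge1$, equation (2) for the counts $y-1_x$ has an admissible solution $\xi+\delta_x$. With $\eta=m\sqrt\kappa\,(CL\kappa)^L$, these solutions satisfy*

1. $|\delta_x|_H\le4|f_x|_{H^{-1}}$;
2. $\big|\sum_xy_x\delta_x+\iota\big|_H\le\eta$;
3. $\sum_xy_x\{a^T(\delta_x+H^{-1}f_x)\}^2\le(C\kappa+\eta)^2\,a^TH^{-1}a$ *for all* $a\in\mathbb R^{m+1}$.

Appendix C gives the proof.

## 4. Estimation with Penalized Localized Divergences

Let $y$ be the counts on $\mathcal Z$ of $N$ observations. We define $\hat\xi$ as the admissible solution of (2) when there is exactly one, and as zero otherwise. The estimators $\hat\theta$ and $\hat z$ of $\theta_0$ and $Z_{\theta_0}$ are defined by
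$$\hat\xi=\begin{pmatrix}\log(N/\hat z)\\ \hat\theta\end{pmatrix}.$$
The following conditions relate an accuracy $t>0$, a leverage bound $\kappa$ and a dimension $\bar m$:
$$t\le c,\qquad \kappa\log(\bar m/\kappa)\le ct^2,\qquad CL\kappa\le1,\qquad m\sqrt\kappa\,(CL\kappa)^L\le t. \tag{4}$$
We first treat a set $\mathcal Z$ that does not depend on the counted observations.

**Theorem 5** *Let $\mathcal Z$ be nonrandom, and put $\ell_x=f_x^T(N\Sigma_{\mathcal Z})^{-1}f_x$. Suppose that (4) holds for some $\kappa\ge\max_{x\in\mathcal Z}\ell_x$ and $\bar m\ge m+1+\sum_{x\in\mathcal Z}\ell_x$. Define $r$ by*
$$\hat\xi-\xi_0-(\log N)\iota=\frac1N\sum_{i=1}^N\big(\Sigma_{\mathcal Z}^{-1}f_{X_i}1\{X_i\in\mathcal Z\}-\iota\big)+r.$$
*Then, for every matrix $B$ with $m+1$ columns and every $u>0$,*
$$\Pr\{N|Br|^2>u\operatorname{tr}(B\Sigma_{\mathcal Z}^{-1}B^T)\}\le Ct^2(1+1/u).$$

Appendix D gives the proof. We now choose $\mathcal Z$ empirically. Let $n_0=\lceil tn\rceil$, let $\mathcal Z$ be the set of patterns among $X_1,\dots,X_{n_0}$, and let $y$ be the counts on $\mathcal Z$ of the other $N=n-n_0$ observations. The following is our main result.

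**Theorem 6** *Suppose that (4) holds with $\kappa=\kappa_n$ and $\bar m=m+1$, and that $\rho_n(t^{-2})\le t$. Then, with $\Phi$ the standard normal distribution function,*
$$\sup_{a\ne0}\ \sup_{u\in\mathbb R}\left|\Pr\left\{\frac{\sqrt n\,a^T(\hat\theta-\theta_0)}{\sqrt{a^TI^{-1}a}}\le u\right\}-\Phi(u)\right|\le Ct^{1/3}. \tag{5}$$
*Moreover, let $\bar\phi=n^{-1}\sum_{i=1}^n\phi(X_i)$, and let $B$ be any matrix with $m$ columns. With probability at least $1-Ct^{1/3}$,*
$$n\,\big|B\{\hat\theta-\theta_0-I^{-1}(\bar\phi-\mu)\}\big|^2\le t^{2/3}\operatorname{tr}(BI^{-1}B^T), \tag{6}$$
$$\sqrt n\,\big|\log\hat z-\log Z_{\theta_0}-\mu^T(\hat\theta-\theta_0)\big|\le t^{1/3}. \tag{7}$$

Appendix E gives the proof. Statements (5) and (7) are the growing-dimension counterparts of Theorems 7 and 12 of Takenouchi and Kanamori (2017).

**Corollary 7** *Let $\mathcal X$, $m$, the model and $\theta_0$ depend on $n$ arbitrarily. Suppose that*
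$$\kappa_n\log(m+1)\to0,\qquad \rho_n(\lambda)\to0\ \text{ for every fixed }\lambda. \tag{8}$$
*If $L=\lceil\log(m+1)\rceil$ and $t=t_n$ tends to zero slowly enough, then the left side of (5) tends to zero.*

**Proof** We have $L\kappa_n\to0$ and $\kappa_n\log((m+1)/\kappa_n)\to0$. Since $m\le e^L$, also $m(CL\kappa_n)^L\le(eCL\kappa_n)^L\to0$. A diagonal argument gives $\rho_n(t_n^{-2})\le t_n$ for all large $n$ when $t_n\to0$ slowly enough. Theorem 6 then applies. ■

**Example 4** *By Remark 1, (8) holds for an arbitrary sufficient statistic if $n\min_xp(x)\gg\log(m+1)$. For a Boltzmann machine of any order with $p\ge2^{-d}/b$, it holds if $n\gg b\max\{2^d,m\log(m+1)\}$. By dominated convergence, it also holds for every fixed model, including those on an infinite space.*

**Remark 8** *If $\kappa_n=O(m/n)$, a fixed $L$ suffices in Corollary 7 once $n\gg m^{1+2/(2L+1)}$. The condition on $\rho_n$ is used to compare $\Sigma_{\mathcal Z}$ with $\Sigma$ and is absent from Theorem 5. In particular, if $\mathcal X$ can be enumerated, the choice $\mathcal Z=\mathcal X$ gives Fisher efficiency whenever $n\gg\max_xh(x)\log|\mathcal X|$, however small the expected counts are.*

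## 5. Characterization of the Sample Complexity

In this section, the model is the Boltzmann machine of order $d$ on $\{\pm1\}^d$. We write $K=2^d=m+1$ and
$$\Theta_d=\{\theta:\ 1/2\le K\bar q_\theta(x)\le3/2\ \text{ for all }x\}.$$
The target is the coefficient of $x_1$, namely $\theta_1=K^{-1}\sum_xx_1\log\bar q_\theta(x)$. On $\Theta_d$ we have $h\le2K$ and $(I^{-1})_{11}\le2$. Hence the proposed estimator is Fisher efficient, uniformly on $\Theta_d$, when $n\gg K\log K$.

### 5.1 Lower Bound

**Theorem 9** *There is a constant $c>0$ such that, if $n\le cK\log K$, then*
$$\liminf_{d\to\infty}\ \inf_{\check\theta_1}\ \sup_{\theta\in\Theta_d}\Pr\nolimits_\theta\{|\check\theta_1-\theta_1|\ge K^{-1/4}/2\}\ge\frac12,$$
*where the infimum is over all estimators.*

Appendix F gives the proof. For $n=\lfloor cK\log K\rfloor$, the second condition in (8) holds and $\kappa_n\log(m+1)$ is bounded, while $K^{-1/4}\gg n^{-1/2}$. Thus the first condition in (8) cannot be weakened to boundedness, whatever the estimator.

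### 5.2 Relationship with the Localized PS-Divergence

If all patterns are observed, the empirical distribution $\tilde p$ equals $\bar q_{\tilde\theta}$ for a unique $\tilde\theta$. This is the MLE. It also minimizes every divergence that vanishes exactly when $q_\theta\propto\tilde p$. It is therefore the localized PS estimator for every choice of tuning parameters, and likewise the estimator of Uehara et al. (2020) and of Takenouchi (2026). The following is an instance of the phenomenon described by Portnoy (1988).

**Proposition 10** *Let $p(x)=(1+x_1/2)/K$, $K\to\infty$ and $n\gg K\log K$. All patterns are observed with probability tending to one, and*
$$\sqrt n(\tilde\theta_1-\theta_1)=\zeta_n+(1+o_p(1))\frac{K}{3\sqrt n},\qquad \zeta_n\xrightarrow{d}\mathcal N(0,4/3).$$

Appendix G gives the proof. In the range $m\log m\ll n\ll m^2$, none of these estimators is $\sqrt n$-consistent, whereas the proposed estimator is Fisher efficient.

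## 6. Conclusions

We constructed an empirically localized estimator that remains Fisher efficient in growing dimension under the leverage condition $\kappa_n\log(m+1)\to0$, and we showed that this condition has the optimal order.

The theory covers exponential models, and so it does not include Boltzmann machines with hidden variables. Full efficiency of the localized estimator uses the condition on $\rho_n$, which amounts to $n\gg|\mathcal X|$ for a nearly uniform distribution. The cost of evaluating the penalty is linear in $|\mathcal Z|\le n$. For balanced leverages it is polynomial in $m$ when $n\ge m^{1+\varepsilon}$, but only quasi-polynomial near $n\asymp m\log m$. We leave open a polynomial cost at that threshold and the extension to hidden variables.

## Appendix A. Bounds for the Penalty

A *diagram* is a connected multigraph with at least one edge, in which every edge lies on a cycle and every vertex is colored $w$ or $y$. Loops are allowed. A diagram with $V$ vertices and $E$ edges has *rank* $E-V+1$ and *size* $E+V$.

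To compute its *value*, label the vertices by elements of $\mathcal Z$. A vertex labeled $x$ has weight $w_x$ or $y_x$, according to its color. An edge with ends labeled $x,z$ has weight $f_x^TGf_z$, where $G=H(w)^{-1}$. Multiply all weights and sum over the labelings.

In a *rooted* diagram, one vertex has a fixed label $x$ and no weight. In a *marked* diagram, moreover, one end of an edge at the root carries a vector $a$ in place of $f_x$.

**Lemma 11** *For $k\ge1$, $U_k$ is a linear combination of values of diagrams of rank $k$. For $j\ge1$, the coefficient of $s^k$ in $a^T(sD_x)^j\xi$ is a linear combination of values of marked diagrams of rank $k$. All these diagrams have size at most $7k-5$, and the coefficients are universal numbers. The sum of the absolute coefficients is at most $112^{k-1}k!$, both for $U_k$ and for the second family summed over $j$.*

**Proof** Since $\partial G/\partial w_z=-Gf_zf_z^TG$, the operator $v^T\nabla$ turns a diagram into a signed sum. Each term selects either a $w$-vertex or a new $w$-vertex subdividing an edge, and multiplies its weight by $v^Tf_z$, where $z$ is its label. The number of terms is at most the size, and the size increases by at most two.

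We argue by induction on the rank, using
$$J^{-1}=\sum_{l\ge0}G\Big(-\sum_{i\ge1}s^i\,\nabla^2U_i\,G\Big)^l.$$
Replacing $G$ by $J^{-1}$ on an edge inserts a chain of diagrams into that edge. If the edge lay on a cycle, then every new edge does too. The insertion of a diagram from $U_i$ raises the rank by $i$ and the size by at most $(7i-5)+4+1=7i$.

The series $a^TsD_x\xi=s\,a^TJ^{-1}f_x$ arises by insertions from a marked loop, which has rank one and size two. Each further $sD_x$ joins the root to a selected vertex by a new edge and then makes insertions into that edge. The new edge lies on a cycle because the graph was connected. Before the insertions, this step adds one to the rank and at most three to the size. In all these operations, the rank equals the power of $s$. Finally, (1) sets $a=f_x$ and turns the root into a $y$-vertex. This proves the structural claims.

Let $\beta_k$ be the sum of absolute coefficients for the marked family, without cancellations. Put $\beta=\sum_k\beta_ks^k$ and $\dot\beta=s\,d\beta/ds$. By (1), the corresponding sum for $U_k$ is at most $\beta_k/k$. For $\nabla^2U_k$ it is therefore at most $49k\beta_k$. Hence, coefficient by coefficient,
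$$\beta\le\frac{s(1+7\dot\beta)}{1-49\dot\beta}\le\frac{s}{1-56\dot\beta}.$$
The $k$-th coefficient on the right is increasing in $\beta_1,\dots,\beta_{k-1}$ and depends on no others. So $\beta_k\le\gamma_k$, where $\gamma=s+56\gamma\dot\gamma$. This equation says that $\gamma_1=1$ and $\gamma_k=28k\sum_{i=1}^{k-1}\gamma_i\gamma_{k-i}$. Since $k\sum_{i=1}^{k-1}\binom ki^{-1}\le4$, induction gives $\gamma_k\le112^{k-1}k!$. ■

In particular, $U_k$ is homogeneous of degree $1-k$ in $(w,y)$. It is also unchanged by a nonsingular linear transformation of the $f_x$. We use such transformations freely, with the dual transformation of $\xi$ and $\iota$.

**Lemma 12** *Let $|f_x|^2\le\kappa$ for all $x$. In a marked diagram of rank $k$, let $G$ be any complex symmetric matrix with $\|G\|\le1$. Let each non-root vertex have its own complex weight vector $\omega$, with $H(|\omega|)\preceq\mathrm{Id}$, where $|\omega|$ is taken entrywise. Then the value $F(x,a)$ satisfies*
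$$|F(x,a)|\le\kappa^{k-1}|f_x||a|,\qquad \sum_xv_x|F(x,a)|^2\le\kappa^{2k-2}|a|^2$$
*for every $v\ge0$ with $H(v)\preceq\mathrm{Id}$.*

**Proof** We use induction on the number of edges. Consider the block (biconnected component) containing the marked edge, where a loop counts as a block. Deleting its edges leaves one component at each of its vertices. Such a component is a single vertex or a rooted diagram of some rank $k'$. In the latter case, the induction hypothesis with $a=f_x$ bounds its value by $\kappa^{k'}$. After division by $\kappa^{k'}$, this value can be absorbed into the weight of the vertex, or bounded by one at the root. Ranks add over blocks, so we may assume that the diagram is a single block. For a loop, $F=a^TGf_x$ and the claim is immediate.

Otherwise, we use the following theorem of Lempel et al. (1967). Given an edge of a connected graph without cut vertices, the vertices can be ordered so that the two ends of that edge are first and last, and every other vertex has an earlier and a later neighbor. Apply this to the marked edge, with the root first. Direct the other edges forward, and direct the marked edge from the last vertex to $a$. Every non-root vertex now has $i\ge1$ incoming and $o\ge1$ outgoing edges. We assign to it the operator $\sum_z\omega_zf_z^{\otimes o}(f_z^{\otimes i})^T$. Since
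$$\sum_z|\omega_z|(f_zf_z^T)^{\otimes i}\preceq\kappa^{i-1}H(|\omega|)\otimes\mathrm{Id}\preceq\kappa^{i-1}\mathrm{Id}, \tag{9}$$
the Cauchy–Schwarz inequality bounds its norm by $\kappa^{(i+o-2)/2}$.

Let the root have degree $l+1$. Compose the vertex operators in order, tensored with identities on the edges that pass by, and apply $G$ once on each edge. This gives $F(x,a)=a^TTf_x^{\otimes l}$, where $T$ does not depend on $x$. Summing the degrees gives $\|T\|\le\kappa^{k-(l+1)/2}$. The first claim follows, and the second follows from (9) with $v$ in place of $|\omega|$. ■

Define the formal series
$$\Delta_x=\sum_{j\ge1}(-sD_x)^j\xi=\sum_{k\ge1}s^k\Delta_{x,k}.$$
From now on, $A$ denotes $\sum_{k=1}^Ls^kU_k$, so that the penalty is the case $s=1$.

**Lemma 13** *Let $w>0$, $y\ge0$, $H(w)=\mathrm{Id}$, $H(y)\preceq4\,\mathrm{Id}$ and $|f_x|^2\le\kappa$. Let $\Omega$ be the set of complex $(w',y')$ with $|w'_x-w_x|\le w_x/2$ for all $x$ and $H(|y'|)\preceq5\,\mathrm{Id}$. For complex $s$ with $|s|L\kappa\le c$, the following hold.*

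*(a) On $\Omega$, $|\partial A/\partial w_x|+|\partial A/\partial y_x|\le C|s||f_x|^2$.*

*(b) At points of $\Omega$ with $|w'_x-w_x|\le w_x/4$ for all $x$, we have $\|\nabla^2A\|\le C|s|\kappa$ and*
$$\Big|\sum_{x,z}\frac{\partial^2A}{\partial w_x\partial w_z}u_xv_z\Big|\le C|s|\kappa\Big(\sum_x\frac{|u_x|^2}{w_x}\Big)^{1/2}\Big(\sum_x\frac{|v_x|^2}{w_x}\Big)^{1/2}.$$

*(c) At $(w,y)$, $\sum_xy_x(a^T\Delta_{x,k})^2\le(Ck)^{2k}\kappa^{2k-2}|a|^2$.*

**Proof** On $\Omega$, we have $\|H(w')-\mathrm{Id}\|\le1/2$ and hence $\|H(w')^{-1}\|\le2$. Lemma 12 thus applies to the diagrams of Lemma 11 at the cost of a factor $C^k$. This proves (c).

A derivative of a diagram in $w_x$ or $y_x$ is a signed sum of at most $7k$ rooted diagrams of the same rank. The derivatives of $U_k$ are therefore bounded by $(Ck)^k\kappa^{k-1}|f_x|^2$. Summing over $k\le L$, with $Ck\kappa|s|\le1/2$, proves (a).

For (b), write $A_x$ and $A_{xz}$ for the derivatives in $w$. Apply Cauchy's estimate to $A_x$ along $w'_z+\tau\omega_zw_z$, with $|\tau|\le1/4$ and suitably chosen $|\omega_z|=1$. This gives $\sum_zw_z|A_{xz}|\le C|s|\kappa$. Since $A_{xz}=A_{zx}$, the bilinear bound follows from the Cauchy–Schwarz inequality after writing
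$$|u_xv_z|=|u_x|\sqrt{w_z/w_x}\cdot|v_z|\sqrt{w_x/w_z}.$$
The bound on $\nabla^2A$ then follows from $\nabla^2A=\sum_xw'_xA_xf_xf_x^T+\sum_{x,z}w'_xw'_zA_{xz}f_xf_z^T$. ■

## Appendix B. Proof of Theorem 3

Lemma 13 applies at every $w\in\mathcal W$, with $s=1$ and $\kappa=4\max_xf_x^TH(y)^{-1}f_x$. Part (b) shows that the Hessian $H(w)+\nabla^2A$ is positive definite.

Write $b(w)=(\partial A/\partial w_x)_x$ and $\|u\|_w^2=\sum_xw_xu_x^2$. There is $\varepsilon=C\kappa\le1/40$ such that, on $\mathcal W$,
$$|b_x(w)|\le\varepsilon,\qquad \|b'(w)u\|_w^2\le\varepsilon^2\sum_xu_x^2/w_x. \tag{10}$$
Let $\hat\xi$ be an admissible solution, $\hat w=w(\hat\xi)$ and $\hat b=b(\hat w)$. Then $\sum_xy_xf_x=\sum_x(1+\hat b_x)\hat w_xf_x$. This is a positive combination of all the $f_x$, so the first problem in (3) has a unique solution whenever $\max_x|b_x|\le\varepsilon$. The second problem has a unique solution over the closure of $\mathcal W$. That solution is at least $w(\xi^+)$ entrywise, because increasing coordinates preserves the constraint. It therefore lies in $\mathcal W$.

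Consider one step from such a $b$. Put $g_x=f_x^T(\xi^+-\hat\xi)$ and $Q=\sum_x\hat w_xg_x(e^{g_x}-1)$. The two stationarity equations give
$$\sum_x(1+b_x)\hat w_xg_x(e^{g_x}-1)=\sum_x\hat w_x(\hat b_x-b_x)g_x.$$
For real $g$ and $|u|\le1/8$,
$$|ug|\le\tfrac18\min(g^2,|g|)+2u^2\le\tfrac14g(e^g-1)+2u^2.$$
It follows that $Q\le8\|b-\hat b\|_{\hat w}^2$.

Optimality of $v$ gives $\sum_x(\hat w_x-v_x)\log(v_x/w_x(\xi^+))\ge0$. Hence $\mathrm{KL}(\hat w,v)\le\mathrm{KL}(\hat w,w(\xi^+))\le Q$. With $v^*=\max(v,\hat w)$, Taylor's theorem yields
$$\chi^2:=\sum_x(v_x-\hat w_x)^2/v^*_x\le2Q\le16\|b-\hat b\|_{\hat w}^2.$$

For $u\in\{v,\hat w\}$, the point $(1-\tau)u+\tau v^*$ lies in $\mathcal W$ and dominates both $u$ and $\tau v^*$. Integrating (10) over $\tau\in[0,1]$ gives $\|b(v^*)-b(u)\|_u\le2\varepsilon\chi$. Thus $\|b^+-\hat b\|_{\min(v,\hat w)}\le4\varepsilon\chi$. The coordinates with $v_x<\hat w_x/2$ have total $\hat w$-mass at most $4\chi^2$, and $|b_x^+-\hat b_x|\le2\varepsilon$ on them. Consequently,
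$$\|b^+-\hat b\|_{\hat w}^2\le48\varepsilon^2\chi^2\le\tfrac12\|b-\hat b\|_{\hat w}^2.$$
So $Q$, and with it $\xi^+-\hat\xi$, tends to zero geometrically. Any admissible solution $\xi'$ gives a fixed point $b(w(\xi'))$ of (3). The contraction forces $Q=0$ at that point, and hence $\xi'=\hat\xi$. ■

## Appendix C. Proof of Proposition 4

**Two formal identities.** We first prove that, as power series in $s$,
$$\nabla U(w(\xi+\Delta_x),y-s1_x)=\nabla U(w(\xi),y)-sf_x, \tag{11}$$
$$\sum_xy_x\Delta_x+s\iota=sJ^{-1}\Big(\nabla U-\sum_xy_xf_x\Big). \tag{12}$$
These hold for all $\xi$ and $y$.

The map $\xi\mapsto\nu=\sum_xw_x(\xi)f_x$ is an analytic diffeomorphism onto an open cone. Its inverse is $T_0=\nabla_\nu W_0$, where $W_0$ is the Legendre transform of $\sum_xw_x(\xi)$. With $\partial_x=f_x^T\nabla_\nu$, define
$$\mathcal E_y=\exp\Big[\sum_xy_x\{s^{-1}\log(1+s\partial_x)-\partial_x\}\Big],\qquad W=\mathcal E_yW_0,\qquad T=\nabla_\nu W=\mathcal E_yT_0.$$
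The operator $\mathcal E_y$ is a formal version of the classical replacement of powers by falling factorials in unbiased estimation from Poisson counts.

Let $\nu=M(\xi,y,s)$ be the formal inverse of $\xi=T(\nu,y,s)$, and put $\tilde U=\xi^TM-W(M,y,s)$. By the chain rule, $\nabla\tilde U=M$ and $\partial\tilde U/\partial s=-\partial W/\partial s$. In the coordinates $\xi$, the operator $\partial_x$ becomes $\{(\nabla^2\tilde U)^{-1}f_x\}^T\nabla$. Also,
$$s\frac{\partial W}{\partial s}=\sum_{j\ge1}(-1)^j\frac j{j+1}\sum_xy_xf_x^T(s\partial_x)^jT.$$
Thus $\tilde U$ satisfies (1) with the same constant term as $U$, and so $\tilde U=U$.

Since $\mathcal E_{y-s1_x}=e^{s\partial_x}(1+s\partial_x)^{-1}\mathcal E_y$, we have
$$T(\nu-sf_x,y-s1_x,s)=(1+s\partial_x)^{-1}T(\nu,y,s)=\xi+\Delta_x.$$
This is (11).

Next, $T_0(\lambda\nu)=T_0(\nu)+(\log\lambda)\iota$, so $(\nu^T\nabla_\nu)T_0=\iota$. The commutator of a constant-coefficient operator with symbol $P(\zeta)$ and the operator $\nu^T\nabla_\nu$ has symbol $\zeta^T\nabla_\zeta P$. Applying $\mathcal E_y$ therefore gives
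$$\iota=(\nu^T\nabla_\nu)T+\sum_xy_x\{(1+s\partial_x)^{-1}-1\}\partial_xT.$$
Multiply by $s$, and use $\nabla_\nu T=J^{-1}$, $\nu=\nabla U$ and $s\partial_x(1+s\partial_x)^{-1}T=-\Delta_x$. This is (12).

**Solution of the truncated equation.** Now fix $\xi$ and $y$ as in the proposition, and take coordinates with $H=\mathrm{Id}$. Then $\sum_xw_x|f_x|^2=m+1$ and $\sum_xy_x|f_x|^2\le2(m+1)$. Put $R=c_1/(L\kappa)$ for a small universal $c_1$. We may assume that $R\ge2$. Let $r_0=1/(5\sqrt\kappa)$ and, for complex $|s|\le R$,
$$g(\delta,y')=\nabla(U_0+A)(w(\xi+\delta),y').$$
The relative change of each $w_z$ is at most $1/4$ for complex $|\delta|\le r_0$, and at most $1/2$ for $|\delta|\le2r_0$. Thus Lemma 13 applies for $y'$ on the segment from $y$ to $y-s1_x$. For $|\delta|\le r_0$, it gives
$$\|\partial g/\partial\delta-\mathrm{Id}\|\le\tfrac12,\qquad |g(\delta,y-s1_x)-g(\delta,y)|\le C|s|^2\sqrt\kappa\,|f_x|^2\le|s||f_x|. \tag{13}$$
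The second bound is Cauchy's estimate, with radius $r_0$, for the gradient of $\partial A/\partial y_x$.

By (13), the map
$$\delta\mapsto\delta-\{g(\delta,y-s1_x)-g(0,y)+sf_x\}$$
is a contraction with constant $1/2$ of the ball of radius $4|s||f_x|\le r_0$ into itself. Its fixed point $\delta_x(s)$ is a uniform limit of iterates. It is therefore holomorphic in $s$, and real for real $s$.

Put $\delta_x=\delta_x(1)$. Then $\xi+\delta_x$ solves (2) for $y-1_x$, and claim 1 holds. The solution is admissible because $H(y-1_x)\preceq2H\preceq4H(w(\xi+\delta_x))$.

The terms $s^kU_k$ with $k>L$ contribute only $O(s^{L+2})$ to the difference of the two sides of (11). So $\Delta_x$ satisfies the equation for $\delta_x(s)$ modulo $s^{L+2}$. That equation determines Taylor coefficients recursively, and hence
$$\delta_x(s)\equiv\Delta_x\pmod{s^{L+2}}. \tag{14}$$

**Claim 2.** Let $J_s=\partial g/\partial\delta$ at $(0,y)$, so that $\|J_s^{-1}\|\le2$. Define
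$$\Lambda(s)=\sum_xy_x\delta_x(s)+s\iota-sJ_s^{-1}\Big\{g(0,y)-\sum_xy_xf_x\Big\}.$$
By (12) and (14), $\Lambda(s)/s^{L+2}$ is holomorphic. By (2), $\Lambda(1)=\sum_xy_x\delta_x+\iota$. Since $H\iota=\nabla U_0$, we can also write
$$\Lambda(s)=\sum_xy_x\{\delta_x(s)+sJ_s^{-1}f_x\}+sJ_s^{-1}(\nabla^2A\,\iota-\nabla A).$$

The Schwarz lemma and (13) give $|g(\delta,y)-g(0,y)-J_s\delta|\le|\delta|^2/r_0$. Together with the second bound in (13), this yields
$$|\delta_x(s)+sJ_s^{-1}f_x|\le C|s|^2\sqrt\kappa\,|f_x|^2.$$
Lemma 13(a) gives $|\nabla A|\le C|s|m\sqrt\kappa$ on $\Omega$. Cauchy's estimate along $\tau\mapsto e^\tau w$ gives the same bound for $\nabla^2A\,\iota$. Thus $|\Lambda(s)|\le C|s|^2m\sqrt\kappa$. The maximum principle now gives $|\Lambda(1)|\le Cm\sqrt\kappa R^{-L}\le\eta$.

**Claim 3.** We have $\Delta_{x,1}=-f_x$. By Cauchy's estimate, the $k$-th Taylor coefficient of $\delta_x(s)$ has norm at most $4|f_x|R^{1-k}$. With (14), this gives
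$$\Big|\delta_x+f_x-\sum_{k=2}^{L+1}\Delta_{x,k}\Big|\le8|f_x|R^{-L-1}.$$
For $|a|=1$, Lemma 13(c) and the triangle inequality yield
$$\Big[\sum_xy_x\{a^T(\delta_x+f_x)\}^2\Big]^{1/2}\le\sum_{k=2}^{L+1}(Ck)^k\kappa^{k-1}+C\sqrt m\,R^{-L-1}\le C\kappa+\eta.$$
The last step uses $L\kappa\le c$ and $L\le2^L$. ■

## Appendix D. Proof of Theorem 5

We delete observations one at a time from a very large sample. The link between the jackknife and reverse martingales goes back to Sen (1977). We use two inequalities.

- For independent centered symmetric $D\times D$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i^2\|\le v$, we have $\Pr(\|\sum_iY_i\|\ge u)\le2D\exp\{-u^2/(2v+2bu/3)\}$ (Tropp, 2012, Theorem 1.4).
- For a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, we have $\Pr(\max_j|M_j|\ge u)\le2\exp\{-u^2/(2v+2bu)\}$ (Freedman, 1975).

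Take coordinates with $\Sigma_{\mathcal Z}=\mathrm{Id}$, and set $f_x=\delta_x=0$ outside $\mathcal Z$. Then $|\iota|\le1$, $\mathbb Ef_X=\iota$ and $|f_x|^2=N\ell_x$ on $\mathcal Z$. Since $\mathbb E|f_X|^2=m+1$, we have $1/N\le\kappa\le ct^2$.

Extend the sample to an infinite i.i.d. sequence. Let $y^{(j)}$ and $\hat\xi_j$ be the counts and the estimator for the first $j$ observations. Put
$$\epsilon_j=\hat\xi_j-\xi_0-(\log j)\iota,\qquad S_j=\frac1j\sum_{i\le j}f_{X_i}-\iota,\qquad Y_j=\|H(y^{(j)})/j-\mathrm{Id}\|.$$
Thus $r=\epsilon_N-S_N$. Let $\mathcal F_j=\sigma(y^{(i)}:i\ge j)$. Given $\mathcal F_j$, the observation $X_j$ equals $x\in\mathcal Z$ with probability $y_x^{(j)}/j$. Hence $S_j$ and $H(y^{(j)})/j$ are reverse martingales.

**The empirical information.** The first inequality gives $\Pr(Y_N\ge u)\le2\bar m\,e^{-tu/(3\kappa)}$ for $u\ge t$. By Doob's inequality and (4),
$$\Pr\Big(\sup_{j\ge N}Y_j>2t\Big)\le\frac{\mathbb E(Y_N-t)_+}t\le\frac{6\bar m\kappa}{t^2}e^{-t^2/(3\kappa)}\le t^2. \tag{15}$$

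**The starting point.** Substitute $\xi=\xi'+(\log j)\iota$ in (2). By homogeneity, the equation becomes
$$\sum_{k=0}^Lj^{-k}\,\nabla U_k(w(\xi'),y^{(j)}/j)=\sum_x(y_x^{(j)}/j)f_x.$$
Let $j\to\infty$ with everything else fixed. The limiting equation has the solution $\xi_0$, with Jacobian $\mathrm{Id}$. By the law of large numbers and the implicit function theorem, there is almost surely an admissible solution for all large $j$, with $\xi'\to\xi_0$. It is unique by Theorem 3. Hence $\epsilon_j\to0$ almost surely.

**One deletion.** Call $j\ge N$ *good* if $\hat\xi_j$ is an admissible solution, $Y_j\le2t$ and $\max_z|f_z^T\epsilon_j|\le t$. Suppose that $j>N$ is good. Since $w_x(\hat\xi_j)=jp(x)e^{f_x^T\epsilon_j}$, the matrix $H_j=H(w(\hat\xi_j))$ satisfies $\|H_j/j-\mathrm{Id}\|\le2t$. So Proposition 4 applies with $2\kappa$ in place of $\kappa$, and $\eta\le t$ by (4). Moreover, $H(y^{(j-1)})\succeq(j/2)\mathrm{Id}$, so Theorem 3 shows that $\hat\xi_{j-1}=\hat\xi_j+\delta_{X_j}$. In the present coordinates,
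$$|\delta_x|\le\frac{8|f_x|}j,\qquad\Big|\sum_xy^{(j)}_x\delta_x+\iota\Big|\le\frac{Ct}{\sqrt j},\qquad\sum_x\frac{y_x^{(j)}}j\Big\{a^T\Big(\delta_x+\frac{f_x}{j-1}\Big)\Big\}^2\le\frac{Ct^2|a|^2}{j^2}. \tag{16}$$
The last bound also uses $\|H_j^{-1}-\mathrm{Id}/(j-1)\|\le Ct/j$.

Fix $N'>N$, and let $\chi_j$ be the indicator that $j,\dots,N'$ are all good. It is $\mathcal F_j$-measurable. For $N<j\le N'$, write
$$\chi_j(\epsilon_{j-1}-\epsilon_j)=d_j+M_j,$$
where $d_j$ is the conditional mean given $\mathcal F_j$. Then
$$d_j=\chi_j\Big\{\frac1j\sum_xy_x^{(j)}\delta_x+\iota\log\frac j{j-1}\Big\},\qquad\sum_j|d_j|\le\sum_{j>N}\Big(\frac{Ct}{j^{3/2}}+\frac2{j^2}\Big)\le\frac{Ct}{\sqrt N}. \tag{17}$$

**All indices are good.** Fix $z\in\mathcal Z$, and put $v_z=\sqrt{\ell_z\kappa}\le\kappa$. By (16), the martingale differences $f_z^TM_j$ are bounded by $Cv_z$. Their total conditional variance is at most $C|f_z|^2/N\le Cv_z$. By Freedman's inequality, their partial sums, taken downward from $N'$, leave $[-t/2,t/2]$ with probability at most
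$$2e^{-c_2t^2/v_z}\le2(v_z/\kappa)^2e^{-c_2t^2/\kappa}.$$
Here $c_2>0$ is universal, and the inequality holds because $c_2t^2/\kappa\ge2$. The sum over $z$ is at most $2(\bar m/\kappa)e^{-c_2t^2/\kappa}\le t^2$, by (4). Also, (17) gives $\sum_j|f_z^Td_j|\le Ct\sqrt\kappa\le t/4$.

Combine these bounds with (15) and $\epsilon_{N'}\to0$. Downward induction on $j$ shows that $N,\dots,N'$ are all good with probability at least $1-2t^2-o(1)$ as $N'\to\infty$.

**The linear expansion.** On this event, $r=\epsilon_{N'}-S_{N'}+V$, where
$$V=\sum_jd_j+\sum_j\{M_j-\chi_j(S_{j-1}-S_j)\}.$$
The term in braces is $\chi_j\{\delta_{X_j}+f_{X_j}/(j-1)\}$ minus its conditional mean. Orthogonality of martingale differences, (16) and (17) give $\mathbb E(a^TV)^2\le Ct^2|a|^2/N$. Sum over the rows of $B$, apply Markov's inequality, and let $N'\to\infty$. ■

## Appendix E. Proof of Theorem 6

Write $\kappa=\kappa_n$, and take coordinates with $\Sigma=\mathrm{Id}$, so that $h(x)=|f_x|^2$. Since $h\ge1$, we have $n\ge1/\kappa\ge t^{-2}$ and $n_0\le2tn$. Call $x$ *frequent* if $np(x)\ge t^{-2}$. There are finitely many frequent patterns. Each has probability above $1/n$, and hence satisfies $h(x)\le n\kappa$.

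**The localization set.** We claim that, with probability at least $1-Ct$,
$$\max_{x\in\mathcal Z}h(x)\le n\kappa,\qquad\sum_{x\in\mathcal Z}h(x)\le n(m+1),\qquad\Sigma_{\mathcal Z}\succeq(1-3t)\mathrm{Id}. \tag{18}$$
Each of the first two statements fails with probability at most $n_0/n$, by the union bound and Markov's inequality respectively.

The third statement is monotone in $\mathcal Z$. We may therefore replace $n_0$ by a Poisson sample size with mean $n_0/2$, which exceeds $n_0$ with probability at most $2/n_0\le2t$. Patterns are then missed independently, with probabilities $\pi_x\le e^{-tnp(x)/2}$.

For frequent $x$, put $Y_x=1\{x\text{ is missed}\}\,p(x)f_xf_x^T$. Let $\lambda=t/(4\kappa)$, so that $\lambda p(x)h(x)\le tnp(x)/4$. Since $f_xf_x^T$ has rank one,
$$\log\mathbb Ee^{\lambda Y_x}\preceq\lambda\pi_xe^{\lambda p(x)h(x)}p(x)f_xf_x^T\preceq\lambda e^{-1/(4t)}p(x)f_xf_x^T.$$
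The sum of the right sides is at most $\lambda t\,\mathrm{Id}$. For independent symmetric matrices, Theorem 3.6 of Tropp (2012) states that
$$\Pr\Big\{\lambda_{\max}\Big(\sum_xY_x\Big)\ge u\Big\}\le e^{-\lambda u}\operatorname{tr}\exp\Big(\sum_x\log\mathbb Ee^{\lambda Y_x}\Big).$$
At $u=2t$, the bound is at most $(m+1)e^{-t^2/(4\kappa)}\le t$. The patterns that are not frequent contribute at most $\rho_n(t^{-2})\le t$ to $\|\mathrm{Id}-\Sigma_{\mathcal Z}\|$. This proves (18).

**The expansions.** Condition on a set $\mathcal Z$ satisfying (18). Then $\ell_x\le2h(x)/n$, so Theorem 5 applies with $2\kappa$ and $\bar m=3(m+1)$. The variable $a^T(\Sigma_{\mathcal Z}^{-1}f_X1\{X\in\mathcal Z\}-f_X)$ has mean zero and variance
$$a^T(\Sigma_{\mathcal Z}^{-1}-\mathrm{Id})a\le4t|a|^2.$$
The averages of $a^Tf_{X_i}$ over the $N$ counted observations and over all $n$ observations have a difference of mean zero and variance at most $(1/N-1/n)|a|^2\le Ct|a|^2/n$.

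In the original coordinates, put
$$r'=\hat\xi-\xi_0-(\log N)\iota-\frac1n\sum_{i=1}^n(\Sigma^{-1}f_{X_i}-\iota).$$
Theorem 5 and Markov's inequality give, for every matrix $B'$ with $m+1$ columns,
$$\Pr\{n|B'r'|^2>t^{2/3}\operatorname{tr}(B'\Sigma^{-1}B'^T)\}\le Ct^{1/3}.$$
The lower right block of $\Sigma^{-1}$ is $I^{-1}$, and the last $m$ coordinates of $\Sigma^{-1}f_x-\iota$ are $I^{-1}(\phi(x)-\mu)$. Taking $B'=(0,B)$ proves (6). Taking $B'=\iota^T\Sigma=(1,\mu^T)$ proves (7), because this row annihilates $\Sigma^{-1}f_x-\iota$ and satisfies $B'\Sigma^{-1}B'^T=1$.

**The normal approximation.** Let $\zeta=a^TI^{-1}(\phi(X)-\mu)/\sqrt{a^TI^{-1}a}$. It has mean zero and variance one, and $\zeta^2\le h(X)$. The Kolmogorov distance between the normalized sum of $n$ independent copies and $\Phi$ is at most $C\,\mathbb E[\zeta^2\min(1,|\zeta|/\sqrt n)]$ (Petrov, 1975, Chapter V). Frequent patterns contribute at most $\sqrt\kappa\le t$ to this expectation. The other patterns contribute at most $\rho_n(t^{-2})\le t$. Combining this with (6) for $B=a^T$ proves (5). ■

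## Appendix F. Proof of Theorem 9

We use two priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). Write $x=(x_1,u)$ with $u\in\{\pm1\}^{d-1}$, and consider
$$p(1,u)=2\pi_u/K,\qquad p(-1,u)=2(1-\pi_u)/K,\qquad\pi_u\in[1/2,3/4].$$
These distributions have parameters in $\Theta_d$. They satisfy $\theta_1=K^{-1}\sum_ug(\pi_u)$, where $g(\pi)=\log\{\pi/(1-\pi)\}$.

Let $r$ be the largest odd integer not exceeding $(\log K)/12$. For large $K$, we have $r\ge(\log K)/13$. Let $\nu_0$ and $\nu_1$ put mass $2^{1-r}\binom rj$ at $1/2+j/(4r)$, for even and odd $j\in\{0,\dots,r\}$ respectively. The difference of their integrals is $2^{1-r}$ times an $r$-th finite difference. Their moments therefore agree up to order $r-1$. Since $r$ is odd,
$$g^{(r)}(\pi)=(r-1)!\{\pi^{-r}+(1-\pi)^{-r}\}\ge2^{r+1}(r-1)!.$$
The mean value theorem for finite differences gives
$$\int g\,d\nu_1-\int g\,d\nu_0\ge4(r-1)!\,(4r)^{-r}\ge4e^{-3r}\ge4K^{-1/4}.$$

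Under prior $i\in\{0,1\}$, draw the $\pi_u$ independently from $\nu_i$. The two prior means of $\theta_1$ differ by at least $2K^{-1/4}$, and both prior variances are $O(1/K)$.

Let $n_u$ be the number of observations whose second component is $u$. The likelihood is a product over $u$ of polynomials of degree $n_u$ in $\pi_u$. Hence the two mixtures give the same probability to every sample with $\max_un_u<r$. Under either prior, $n_u$ is binomial with parameters $n$ and $2/K$. For $c=e^{-27}/26$,
$$\Pr\Big(\max_un_u\ge r\Big)\le K\Big(\frac{2en}{Kr}\Big)^r\le K(26ec)^r\le K^{-1}.$$
The two error probabilities of any test between the mixtures thus sum to at least $1-K^{-1}$.

Given an estimator, choose the prior whose mean is nearer to it. This test is correct whenever the estimation error and the deviation of $\theta_1$ from its prior mean are both below $K^{-1/4}/2$. By Chebyshev's inequality, the second condition fails with probability $O(K^{-1/2})$. The theorem follows. ■

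## Appendix G. Proof of Proposition 10

Put $r_x=\tilde p(x)/p(x)-1$. Chernoff's bound and $n\gg K\log K$ give $\max_x|r_x|=o_p(1)$. With $Q_\pm=\sum_{x:x_1=\pm1}r_x^2$, expansion of the logarithm yields
$$\tilde\theta_1-\theta_1=\frac1K\sum_xx_1r_x-\frac{Q_+-Q_-}{2K}+o_p\Big(\frac{Q_++Q_-}K\Big).$$
The first term is the average of $n$ independent variables that equal $2/3$ with probability $3/4$ and $-2$ with probability $1/4$. These have mean zero and variance $4/3$, which gives $\zeta_n$.

Since $\mathbb Er_x^2=(1/p(x)-1)/n$, we have $\mathbb EQ_+\sim K^2/(3n)$ and $\mathbb EQ_-\sim K^2/n$. Write $Q_\pm=n^{-2}\sum_{i,j}g_\pm(X_i,X_j)$, where
$$g_\pm(x,x')=\sum_{z:z_1=\pm1}\Big(\frac{1\{x=z\}}{p(z)}-1\Big)\Big(\frac{1\{x'=z\}}{p(z)}-1\Big).$$
This kernel has mean zero in each argument. It is $O(K^2)$ on the diagonal and $O(K)$ off it. Therefore
$$\operatorname{Var}Q_\pm\le C(K^4/n^3+K^3/n^2)=o((\mathbb EQ_\pm)^2).$$
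Hence $Q_\pm=(1+o_p(1))\mathbb EQ_\pm$, and the proposition follows. ■
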